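# Polynomial storage for the local access telecommunication network expansion problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic program of Flippo, Kolen, Koster and van de Leensel for the local access telecommunication network expansion problem needs O(nB) storage, where n is the size of the tree and B bounds the concentrator capacity. We ask whether pseudo-polynomial time can be combined with storage polynomial in the encoding length. For piecewise linear integer costs, the answer depends on the unit costs of the cables.

Polynomial storage suffices if the cable costs are step functions, if every cable has a single unit cost (as in the design problem), or if the unit costs are polynomially bounded. The running time is then CB^{1+ε} times a polynomial, for any fixed ε > 0, where C bounds the cost of a plan.

If cables may charge arbitrary unit costs for the load above their existing capacity, then such an algorithm exists if and only if 3-SAT, given a tree decomposition of width k, can be decided in time 2^{O(k)} times a polynomial with polynomial storage. Already on caterpillars, it would refute a conjecture of Pilipczuk and Wrochna.

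*Keywords:* Dynamic programming; Telecommunication networks; Space complexity

## 1. Introduction

A local access network is a tree that joins customers to a switching center. When demand outgrows the network, a planner can enlarge cables or install concentrators. Choosing the cheapest combination is the local access telecommunication network expansion problem (LATNEP). Demands are counted in circuits, so the numbers in an instance can be much larger than the network. The largest industrial instance discussed in [6] has 41 nodes and a total demand of 43,212.

Balakrishnan et al. [4] attack LATNEP by Lagrangian relaxation and valid inequalities. Flippo et al. [6] solve it exactly in O(nB²) time and O(nB) storage, by a dynamic program on the subtrees of Johnson and Niemi [9]. Later work on related recursions has reduced the running time. Kumabe et al. [11] obtain time linear in the capacity for several knapsack problems on trees. Alman and Vassilevska Williams [3] give a subquadratic algorithm for (min,+)-convolution with polynomially bounded integer entries, which is the operation that merges two subtrees. These methods still work with tables indexed by the load, whose length is exponential in the number of digits of B.

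For some problems the tables can be avoided. Lokshtanov and Nederlof [13] solve subset sum and knapsack in pseudo-polynomial time and polynomial space. They evaluate a generating polynomial at many points, one point at a time. Kane [10] gives a version over prime fields, and Jin et al. [8] improve the bounds for subset sum. The method needs a recursion made of sums and products, with the capacity tested once, at the end. In LATNEP every cable tests the load that reaches it, and the value of a polynomial at one point does not determine the value of its truncation.

For other problems the tables are believed to be necessary. Allender et al. [2] and Pilipczuk and Wrochna [16] study whether dynamic programs on path and tree decompositions of width k can run in polynomial space while keeping a time bound single exponential in k. They relate this question to open problems on improving Savitch's theorem.

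In this paper we show that LATNEP has natural cost structures on each side of this line. We first extend the method of [13] to recursions of polynomial degree with any number of nested threshold tests (Theorem 4.4). This gives pseudo-polynomial time and polynomial storage for LATNEP with piecewise linear integer costs, whenever the unit costs along a route can add up to only polynomially many values (Theorem 4.5). It does the same for tree partitioning [14] and for minimizing the weighted number of tardy jobs on one machine [12]. We have not found such algorithms for any of these problems in the literature. As for the knapsack algorithm of [13], and unlike [6], the running time depends on the magnitude of the costs.

We then show that arbitrary unit costs above an existing capacity change the answer. With such costs, the storage question for LATNEP is equivalent to the storage question for 3-SAT on tree decompositions (Theorem 5.4). This holds even if cables have no fixed charges and concentrators are uncapacitated.

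Our nested evaluation order resembles the algorithms of Fürer and Yu [7] for graphs of small treedepth. The idea of reading one number as a stack of registers, of which only the upper ones can be tested, appears in Fearnley and Jurdziński [5]. The main new steps are the treatment of arbitrary thresholds in Section 4 and the use of unit costs to check the bottom register in Section 5.

Section 2 states the problem. Section 3 expresses the recursion of [6] in terms of polynomials, and Section 4 evaluates it in polynomial storage. Section 5 proves the equivalence, and Section 6 lists open questions.

## 2. Problem description

Let T be a tree on the nodes 0, …, n, with n ≥ 1, rooted at the switching center 0. Node v has an integer demand 0 ≤ r_v ≤ B, where B ≥ 1. A *plan* partitions the nodes into connected *clusters* and selects one *concentrator* in each cluster. All nodes of the cluster *home* on that concentrator, and node 0 must be selected. This is the model of [6], with single level concentration, non-bifurcated routing and contiguity, and with backfeed allowed.

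The load k_v of a concentrator is the demand of its cluster and may not exceed B. Other nodes have k_v = 0. The load ℓ_e of an edge is the total demand routed over it. LATNEP asks for a plan minimizing

$$\sum_v K_v(k_v)+\sum_e L_e(\ell_e).$$

The cost functions map {0, …, B} to the non-negative integers and ∞. Each is given as a list of *pieces* (I, α, β), where the I are disjoint intervals and α, β are integers. The function equals α + βℓ for ℓ ∈ I, and ∞ outside all pieces. This includes the fixed charge structure considered in [4,6], in which L_e(ℓ) = F_e + c_e(ℓ − b_e) for ℓ > b_e and L_e(ℓ) = 0 otherwise.

Let N be the binary encoding length of the instance and U the largest absolute value in it. Let C ≥ 1 be an upper bound on all finite plan costs. Adding up the largest finite values of the cost functions gives such a bound with C ≤ (NU)^{O(1)}.

We call a deterministic algorithm **frugal** if it finds the optimal value in time (NU)^{O(1)} and uses N^{O(1)} bits of storage.

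In a plan of finite cost, let β_e be the slope of the piece of L_e that contains ℓ_e. The *price* λ_u of node u is the sum of the β_e along the path from u to its concentrator. Then

$$\sum_{e\text{ inside a cluster}}\beta_e\ell_e=\sum_u\lambda_ur_u. \tag{1}$$

A *price set* is a finite set Λ of integers that contains all prices of all plans of finite cost. In the following cases a price set can be written down directly.

| Cable costs | Price set | Size |
|---|---|---|
| (a) Step functions, including hard capacities | {0} | 1 |
| (b) All pieces of L_e have the same slope c_e | Sums of c_e along paths | at most (n+1)² |
| (c) All slopes have absolute value at most c | {−nc, …, nc} | 2nc+1 |
| (d) At most q distinct slopes in the network | Sums of at most n slopes | at most (n+1)^q |

Case (b) contains the design problem, where all b_e are zero, because the one-point piece {0} may be given any slope. The concentrator costs are unrestricted in all four cases.

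At the other extreme, write s⁺ = max(s, 0). We call an instance an *overflow instance* if B is the total demand and

$$K_v(0)=0,\qquad K_v(k)=F_v\ \ (k>0),\qquad L_e(\ell)=c_e(\ell-b_e)^+,$$

with non-negative integers F_v, c_e and b_e. By a *caterpillar* we mean a path that ends at the switching center, with leaves attached to it.

## 3. Generating polynomials for LATNEP

### 3.1. Defining circuits with filters

We use polynomials in x and z with integer exponents of either sign. The exponent of x records a load and that of z records a cost. For such a polynomial P, let [P]_{≥b} and [P]_{≤b} consist of the terms whose x-exponent is at least b and at most b, respectively. We call these operations *filters* with *threshold* b. The restriction [P]_I to an interval I is a composition of two filters.

A *filter circuit* is a sequence of gates. Each gate is one of the following:

- an input, which is 0 or a monomial x^a z^c;
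- the sum or the product of two earlier gates;
- a filter applied to an earlier gate.

Inputs have *degree* 1. A sum has the larger degree of its arguments, a product has the sum of their degrees, and a filter has the degree of its argument. The *result* of the circuit is the coefficient R(z) of x⁰ in its last gate.

### 3.2. Defining polynomials on subtrees

Let d_v be the number of children of v. As in [6,9], let T[v,i] consist of v, its first i children and their descendants. For λ ∈ Λ we define two polynomials, which correspond to the two families of subproblems in [6].

- H_λ[v,i] describes the case in which v homes outside T[v,i]. The x-exponent is the load leaving the subtree.
- G_λ[v,i] describes the case in which v homes inside T[v,i]. The x-exponent is minus the load entering the subtree.

In both, λ is the price of v. A polynomial whose index is not in Λ is zero, and z^∞ = 0. We start from

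$$H_\lambda[v,0]=x^{r_v}z^{K_v(0)+\lambda r_v}\quad(v\ne0),\qquad G_0[v,0]=\sum_{k=r_v}^{B}x^{r_v-k}z^{K_v(k)}. \tag{2}$$

All other polynomials with i = 0 are zero.

### 3.3. Relations between the polynomials

Let u be the ith child of v and let e = {v,u}. With (I,α,β) ranging over the pieces of L_e, put

$$\hat H_\lambda[u]=z^{L_e(0)}\sum_{\mu\in\Lambda}\big[G_\mu[u,d_u]\big]_{\{0\}}+\sum_{(I,\alpha,\beta)}z^\alpha\big[H_{\lambda+\beta}[u,d_u]\big]_I, \tag{3}$$

$$\hat G_\lambda[u]=\sum_{(I,\alpha,\beta)}z^\alpha\big[G_{\lambda-\beta}[u,d_u]\big]_{-I}, \tag{4}$$

$$H_\lambda[v,i]=H_\lambda[v,i-1]\,\hat H_\lambda[u],\qquad G_\lambda[v,i]=G_\lambda[v,i-1]\,\hat H_\lambda[u]+H_\lambda[v,i-1]\,\hat G_\lambda[u]. \tag{5}$$

**Proposition 3.1.** *The coefficient of x⁰ in G₀[0,d₀] is the sum of z^{cost} over all plans of finite cost.*

**Proof.** Expand the recursion. A term declares each edge to be unused (first part of (3)), directed upward (second part of (3)), or directed downward (4). It chooses a piece for each used edge. Through (2) it also selects concentrators and declares a load k ≤ B for each. Node 0 is always selected.

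Consider the components formed by the used edges of T[v,i]. Induction on (3)–(5) gives three facts.

1. In a term of H[v,i], the component of v contains no concentrator, and its edges point towards v. In a term of G[v,i], it contains exactly one concentrator, and its edges point towards that node.
2. Every other component contains exactly one concentrator, towards which its edges point. Its declared load equals its demand, because it has passed the restriction to {0} in (3).
3. The x-exponent is the demand of the component of v, minus the declared load of its concentrator if it has one.

A term of G₀[0,d₀] with x-exponent zero therefore describes a plan in which all declared loads are the true ones. By fact 3, the exponent tested at a used edge is ℓ_e if the edge points upward and −ℓ_e if it points downward. Hence the chosen piece contains ℓ_e.

The index λ is zero at concentrators and increases by β_e when an edge is crossed away from the concentrator. So it equals the price. By (1), the z-exponent is the cost of the plan.

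Conversely, a plan of finite cost determines all these choices. They pass all filters, and the indices lie in Λ. □

**Proposition 3.2.** *The polynomial G₀[0,d₀] is computed by a filter circuit of size and degree (N|Λ|)^{O(1)}, whose inputs have x-exponents of absolute value at most B. The circuit can be constructed in time (N|Λ|)^{O(1)}.*

**Proof.** In the sum in (2), split the range of each piece of K_v into O(log 2B) intervals whose lengths are powers of two. An interval of length 2^h on a piece of slope β contributes a monomial times

$$\prod_{j<h}\big(1+x^{-2^j}z^{\beta2^j}\big).$$

Thus (2) has polynomial size and degree O(log 2B). Relations (3)–(5) need polynomially many gates. Each product in (5) joins disjoint subtrees, so the total degree is O(n log 2B). □

## 4. A polynomial storage algorithm for LATNEP

Fix 0 < ε ≤ 1 and a filter circuit with s gates, all of degree at most D. Suppose that the inputs have x-exponents of absolute value at most W ≥ 1, and that all exponents of the result R(z) lie in {0, …, C}. Let m ≥ 2 bound s, D and the bit lengths of W, C and all numbers in the circuit.

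The idea is to give every digit of the load its own variable. A filter reads digits from the top until the comparison with its threshold is decided. The digits it has read are then summarized by one of a few numbers, and the remaining digits stay in evaluated form.

### 4.1. Defining digit vectors

Put Q = ⌈(4m²)^{1/ε}⌉, so that Q ≥ 4D. Let J be the least integer with Q^J > 2DW, and put M = D(Q−1). For a ∈ ℤ^J and 0 ≤ j ≤ J, define

$$\operatorname{val}(a)=\sum_{i=0}^{J-1}a_iQ^i,\qquad \pi_j(a)=\sum_{i=j}^{J-1}a_iQ^{i-j}.$$

Thus π_J = 0, π₀ = val and π_j = Qπ_{j+1} + a_j. For an integer p with |p| < Q^J, let ⟨p⟩ be the vector of base Q digits of |p|, multiplied by the sign of p.

Call a *admissible* if |val(a)| ≤ DW and |a_i| ≤ M for all i. In that case

$$|\operatorname{val}(a)-Q^j\pi_j(a)|\le D(Q^j-1)<DQ^j. \tag{6}$$

Consider a filter with threshold b. For 1 ≤ j < J, call an integer p *close at level j* if |pQ^j − b| < DQ^j. At level J only 0 is close, and at level 0 no integer is close. At most 2D integers are close at any level. The *stopping level* of a is the largest j for which π_j(a) is not close at level j. It lies in {0, …, J−1}.

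**Proposition 4.1.** *Let a be admissible, with stopping level j, and let p = π_j(a). Then val(a) passes the filter if and only if pQ^j does. Moreover, |pQ^j| < Q^J.*

**Proof.** If j = 0, the two numbers are equal. Otherwise (6) gives |pQ^j − b| ≥ DQ^j > |val(a) − pQ^j|, so they lie strictly on the same side of b. Also by (6),

$$|pQ^j|<DW+DQ^{J-1}<Q^J/2+Q^J/4. \qquad\square$$

With j and p as in the proposition, define the *normalization*

$$\nu(a)=(a_0,\dots,a_{j-1},0,\dots,0)+\langle pQ^j\rangle.$$

It preserves the value and the digits below level j. The other digits become at most Q − 1 in absolute value.

We now *lift* the circuit to the variables y₀, …, y_{J−1} and z, writing y^a for the product of the y_i^{a_i}. An input x^p z^c becomes y^{⟨p⟩}z^c. Sums and products are unchanged. A filter maps y^a z^c to y^{ν(a)}z^c if val(a) passes, and to zero otherwise.

By induction, every exponent vector at a gate of degree δ satisfies |a_i| ≤ δ(Q−1) and |val(a)| ≤ δW. All vectors are therefore admissible, and the lifting is well defined. Substituting y_i = x^{Q^i} recovers the original polynomial at each gate.

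### 4.2. Relations between tables

Let g be a filter whose lifted argument is Σ_a P_a(z) y^a. For 0 ≤ j ≤ J define its *table at level j* by

$$A_j^g(p)=\sum_a P_a(z)\,y_0^{a_0}\cdots y_{j-1}^{a_{j-1}}.$$

The sum is over all a such that π_j(a) = p and π_i(a) is close at level i for every i > j. In particular, A_J^g(0) is the lifted argument itself. The algorithm rests on the fact that a table at level j does not involve y_j, …, y_{J−1}.

**Proposition 4.2.** *For 0 ≤ j < J,*

$$A_j^g(p)=\sum_{p'\text{ close at level }j+1}\Big(\text{coefficient of }y_j^{\,p-Qp'}\text{ in }A_{j+1}^g(p')\Big). \tag{7}$$

*Hence the non-zero entries of A_j^g lie in a known set of at most 2D(2M+1) indices. The lifted output of g equals*

$$\sum_{j=0}^{J-1}\sum_p A_j^g(p)\,y^{\langle pQ^j\rangle}, \tag{8}$$

*where p ranges over the integers that are not close at level j, satisfy |pQ^j| < Q^J, and for which pQ^j passes the filter.*

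**Proof.** Relation (7) groups the vectors by p′ = π_{j+1}(a) and uses a_j = p − Qp′. The bound on the indices follows from |a_j| ≤ M.

If p is not close at level j, then A_j^g(p) collects exactly the vectors with stopping level j and π_j(a) = p. By Proposition 4.1, either all of them pass or none does. Normalization gives them all the same upper part ⟨pQ^j⟩. This proves (8). □

Without normalization, the upper digits of the vectors in one table entry could differ by carries, and the monomial in (8) could not be factored out.

Append to the circuit a filter g\* with threshold 0, applied to the last gate. If val(a) = 0, then (6) shows that π_j(a) is close at every level j ≥ 1. Therefore

$$R(z)=A_0^{g^*}(0). \tag{9}$$

### 4.3. The algorithm

Fix a prime q > 2M + 1 and a non-zero value of z in the field 𝔽_q. The following procedure computes in 𝔽_q and stores only values of table entries. Gates are compared by their position in the circuit.

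```
TABLES(j, g)
  if j = J then
    evaluate the lifted gates before g in order, using (8) at filters;
    for each filter h <= g, store the value of its argument as A_J^h(0);
  else
    for each filter h <= g, in increasing order, do
      for t = 1 to 2M+1 do
        y_j := t;
        TABLES(j+1, h);
        save A_{j+1}^h(p') for all p' close at level j+1 (for h);
      for each such p', interpolate y_j^M * A_{j+1}^h(p') in y_j;
      compute the table A_j^h from (7) and store it;
```

**Theorem 4.3.** *Suppose that y₀, …, y_{j−1} have non-zero values, and that the tables at all levels below j are stored for all filters before g. Then TABLES(j,g) stores the correct tables at level j for all filters up to and including g. It changes neither y₀, …, y_{j−1} nor any table at a level below j.*

**Proof.** The last assertion is clear from the procedure. For the first we use downward induction on j. If j = J, all tables required by (8) are available.

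Let j < J, and consider the iteration for filter h. The tables below level j for the filters before h are available by hypothesis. Their tables at level j were computed in earlier iterations. Those tables remain correct when y_j changes, because they do not involve y_j, and the recursive calls do not overwrite them. So every call TABLES(j+1,h) meets the hypothesis and returns correct values.

The expression y_j^M A_{j+1}^h(p′) is an ordinary polynomial in y_j of degree at most 2M. Its values at 2M+1 distinct points determine its coefficients, and (7) gives A_j^h. □

**Theorem 4.4.** *For a filter circuit with the parameters above, one can decide whether R(z) = 0, and otherwise find its least exponent, deterministically in time CW^{1+ε}m^{O(1/ε)} and storage m^{O(1/ε)}.*

**Proof.** The hypothesis of Theorem 4.3 is empty for j = 0. By (9), the call TABLES(0,g\*) therefore evaluates R at the chosen point of 𝔽_q.

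Each call makes at most (s+1)(2M+1) ≤ 4m²Q ≤ Q^{1+ε} recursive calls, and the recursion has depth J. Since Q^J ≤ 2DWQ, the total number of calls is at most

$$2Q^{(1+\varepsilon)J}\le 2(2DWQ)^{1+\varepsilon}.$$

The work done within one call is polynomial in m, Q and log q. So is the total storage for the tables and the recursion stack, because J = O(m).

It remains to extract the least exponent, which we do as in [10]. Write R(z) = Σ_c R_c z^c, with non-negative integers R_c. By induction, the coefficients at the ith gate sum to at most 2^{iδ}, where δ is the degree of that gate. Hence Σ_c R_c ≤ 2^{m²}.

If q > C + 1 and 0 ≤ t ≤ C, then

$$\sum_{\zeta\in\mathbb F_q\setminus\{0\}}R(\zeta)\sum_{c=0}^{t}\zeta^{-c}\equiv-\sum_{c=0}^{t}R_c\pmod q.$$

Indeed, the sum of ζ^i over all non-zero ζ is −1 if q−1 divides i, and 0 otherwise. The inner sum on the left is geometric and can be computed in time polynomial in log q.

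The integer R₀ + ⋯ + R_t is zero if and only if it vanishes modulo m²+1 distinct primes. Take the first m²+1 primes above max(C+1, 2M+1). By Chebyshev's estimates they are O(C+M+m³), and they can be found with a polynomial time primality test [1]. Binary search on t completes the algorithm. It evaluates R at Cm^{O(1/ε)} points, one at a time. □

**Theorem 4.5.** *Let 0 < ε ≤ 1 be fixed. Given an instance of LATNEP with piecewise linear integer costs and a price set Λ, an optimal plan can be found in time*

$$C\,B^{1+\varepsilon}\,(N|\Lambda|)^{O(1/\varepsilon)}$$

*and storage (N|Λ|)^{O(1/ε)}. In particular, LATNEP has a frugal algorithm in cases (a) and (b) of Section 2, in case (c) if c is polynomial in N, and in case (d) if q is fixed.*

**Proof.** For the optimal value, apply Theorem 4.4 with W = B to the circuit of Propositions 3.1 and 3.2.

To obtain a plan, consider the edges one by one. Try the three states unused, upward and downward by deleting the other terms from (3) and (4). Keep a state that preserves the optimal value. This takes at most 3n further runs, and the states determine the plan. □

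**Corollary 4.6.** *The following problems with integer data have frugal algorithms.*

1. *Given a tree with positive node weights and non-negative edge costs, delete a cheapest set of edges so that every component has weight at most B [14].*
2. *Minimize the weighted number of tardy jobs on one machine [12].*

**Proof.** The first problem is case (a) of LATNEP. Take K_v = 0, let L_e(0) be the cost of e, and let L_e(ℓ) = 0 for ℓ > 0.

For the second, order the jobs by due date. Let job j have length p_j, weight w_j and due date δ_j. A set of jobs can be completed on time if and only if it can be in this order [12]. Put P₀ = 1 and

$$P_j=[x^{p_j}P_{j-1}]_{\le\delta_j}+z^{w_j}P_{j-1}.$$

Multiply the last polynomial by the sum of x^{−a} over 0 ≤ a ≤ Σ_j p_j, written as in Proposition 3.2. The least exponent of the result is the optimal value, and Theorem 4.4 applies. □

## 5. Unit costs above an existing capacity

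In an overflow instance, the price of a node depends on which cables of its route overflow. It can therefore take exponentially many values. We show that this freedom suffices to simulate satisfiability on a tree decomposition.

### 5.1. Defining hinge programs

A *hinge program* consists of a rooted tree in which each node i has a variable t_i ∈ {0,1} and integers o_i, w_i, b_i and c_i ≥ 0. The *value* X_i of node i is the sum of o_j + w_j t_j over all nodes j in the subtree of i, including i. The task is to minimize

$$\text{(an affine function of }t\text{ with integer coefficients)}+\sum_i c_i\,(X_i-b_i)^+.$$

**Proposition 5.1.** *A hinge program can be transformed in polynomial time into an overflow instance with the same optimal value, up to a known additive constant. The new numbers are polynomially bounded in the old numbers and the number of nodes. A path rooted at one end is transformed into a caterpillar.*

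**Proof.** Complement variables to make all w_i non-negative, and absorb the offsets o_i in the thresholds b_i. Now X_i ≥ 0, so a negative b_i can be replaced by 0 at a constant change in the objective. A variable with w_i = 0 occurs only in the affine part and can be fixed optimally. Let a_i be the coefficient of t_i in the affine part, and let n_i be the number of nodes in the subtree of i.

Attach a switching center, with zero demand and zero cost, above the root. For a large integer S, use the following data.

- Every original node i has demand S and concentrator cost S. The edge above it has unit cost c_i and capacity b_i + Sn_i.
- If w_i > 0, attach to i a leaf i′ with demand w_i and concentrator cost |a_i| + 1. Its edge has capacity w_i − 1 and unit cost |a_i| + 1 + a_i ≥ 1.

Call a plan *regular* if all original nodes home on the switching center. Regular plans correspond to vectors t, with t_i = 1 if i′ homes on the switching center and t_i = 0 if it homes on itself. Their costs equal the objective of the hinge program up to a constant, and do not depend on S. Let Z be a polynomial upper bound on these costs, and put S = Z + max_i w_i + 1.

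In any other plan, an original node homes on an original node or on a leaf i′. The first case costs at least S. In the second, contiguity makes i home on i′, which costs at least S − w_i + 1. Both amounts exceed Z. □

### 5.2. A quadratic form for satisfiability

Let φ be a 3-CNF formula with a tree decomposition of its primal graph, in which every bag has at most k ≥ 1 variables. By duplicating bags we may assume the following:

- the decomposition is rooted, and each node has at most two children;
- every clause is assigned to a node whose bag contains its variables;
- no node receives more than one clause.

A path decomposition remains a path, rooted at one end. In this section m is the number of nodes of the decomposition. Working down from the root, give each variable a *slot* in {0, …, k−1}, so that slots are distinct within every bag.

Each node u has its own vector t_u of bits, consisting of copies of the variables in its bag and two slack bits. Let c be child number i ∈ {0,1} of u. For an assignment τ that includes the variables common to their bags, put

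$$\operatorname{code}_c(\tau)=2^{ik}\sum_{v\text{ in both bags}}2^{\operatorname{slot}(v)}\tau_v.$$

Define O_c = code_c(t_c), and O = 0 at the root. Let A_u be the sum of O_c over the children c of u. Then O_u and A_u lie in [0,4^k). Finally put

$$I_u=\sum_{c\text{ child of }u}\operatorname{code}_c(t_u)+4^k\big(\text{number of true literals}+\text{sum of the slack bits}-3\big).$$

The last term refers to the clause of u, and is omitted if there is none. Both O_u and I_u are affine functions of t_u.

The equation I_u = A_u holds exactly if the last term vanishes and the copies at u agree with those at its children. Hence φ is satisfiable if and only if these equations can hold simultaneously. We accumulate their errors by defining

$$\hat f_u=\sum_{c\text{ child of }u}f_c,\qquad f_u=\hat f_u+A_u-I_u.$$

All equations hold if and only if all f_u vanish. Let m_u be the number of nodes in the subtree of u, and put

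$$\kappa_u=\lceil m^2/m_u\rceil,\qquad \Phi=\sum_u\kappa_u\big(f_u^2-\hat f_u^{\,2}\big).$$

**Proposition 5.2.** *We have Φ ≥ 0, with equality if and only if all f_u are zero.*

**Proof.** Regrouping the terms gives

$$\Phi=\kappa_{\rm root}f_{\rm root}^2+\sum_u\Big(\sum_{c\text{ child of }u}\kappa_cf_c^2-\kappa_u\hat f_u^{\,2}\Big).$$

By the Cauchy–Schwarz inequality,

$$\hat f_u^{\,2}\le\Big(\sum_c\frac1{\kappa_c}\Big)\Big(\sum_c\kappa_cf_c^2\Big).$$

Moreover,

$$\kappa_u\sum_c\frac1{\kappa_c}\le\Big(\frac{m^2}{m_u}+1\Big)\frac{m_u-1}{m^2}=1-\frac1{m_u}+\frac{m_u-1}{m^2}<1.$$

Each bracket in the regrouped sum is therefore non-negative, and is positive unless f_c = 0 for all children c of u. □

### 5.3. Computing the form with hinges

We use differences of squares because they can be produced along a path. Adding wt to a value X, with t ∈ {0,1}, changes X² by 2wtX + w²t. The product tX is what a cable charges if t decides whether it overflows.

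**Proposition 5.3.** *From φ and its decomposition one can construct, in polynomial time, a hinge program whose minimum is zero if φ is satisfiable and positive otherwise. Its numbers are at most (2^k m)^{O(1)} in absolute value. If the decomposition is a path, then so is the tree of the program.*

**Proof.** Put Q = 40·4^k m. We specify the contribution of each node by increments to six *registers*, numbered 0, …, 5, where register j has weight Q^j. At any node, let ρ_j be the sum of the increments to register j in its subtree. Each ρ_j is affine in the variables, and the value of the node is X = Σ_j Q^jρ_j. The construction will ensure that, for every assignment and at every node,

$$|\rho_j|\le Q/4\qquad(0\le j\le5). \tag{10}$$

*Tests.* A *test at level j*, for 1 ≤ j ≤ 5, is a node without increments. At this node put

$$h=\sum_{i\ge j}Q^{i-j}\rho_i,\qquad \Psi=(X-Q^j/2)^+-h.$$

By (10), we have |X − Q^j h| ≤ Q^j/3, and h = 0 only if ρ_j = ⋯ = ρ₅ = 0. There are three cases.

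- If h = 0, then Ψ = 0.
- If h < 0, then X < 0 and Ψ = −h ≥ 1.
- If h > 0, then X − Q^j/2 ≥ Q^j h/6 ≥ 2h, so Ψ ≥ 1.

Thus Ψ is a hinge plus an affine function. It is zero if registers j, …, 5 are empty, and at least 1 otherwise. Call an assignment *honest* if Ψ = 0 at all tests.

*Segments.* Replace every node u of the decomposition by a path, called its *segment*. The bottom node of the segment has no increments, and its children are the top nodes of the segments of the children of u. Going upward, the segment performs five moves. They use t_u and four new numbers a₁, a₂, a₄, a₅, each written with 2k bits. The index u is omitted in the table.

| Move | Increments | Then a test at level | Value afterwards, if honest |
|---|---|---|---|
| start | none | – | $Y_0=\hat f+Q^2A$ |
| 1 | −a₁ to register 2, +a₁ to register 1 | 2 | $Y_1=\hat f+QA$ |
| 2 | −a₂ to register 1, +a₂ to register 0 | 1 | $Y_2=\hat f+A$ |
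| 3 | −I to register 0, +O to register 4 | – | $Y_3=f+Q^4O$ |
| 4 | −a₄ to register 4, +a₄ to register 3 | 4 | $Y_4=f+Q^3O$ |
| 5 | −a₅ to register 3, +a₅ to register 2 | 3 | $Y_5=f+Q^2O$ |

A move is carried out one bit at a time. We call the treatment of one bit t a *step*. It adds wt to the value, where w is determined by the table. The constant term of −I is added at one separate node.

Each step consists of three consecutive nodes and has an integer parameter η, fixed below. Put t̃ = t if η ≥ 0, and t̃ = 1 − t otherwise.

1. The first node, the *meter*, makes the increments belonging to t and also adds t̃ to register 5.
2. The second node subtracts a new bit t′ from register 5.
3. The third node is a test at level 5.

Within one segment, the absolute increments to any register sum to at most 10·4^k. For register 0, the bits of a₂ contribute less than 4^k and the terms of I at most 9·4^k. Registers 1 to 4 receive less than 2·4^k each. Register 5 receives at most 2(9k+2), since there are at most 9k+2 steps. This proves (10).

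Proceeding upward through the tree, the tests force t′ = t̃ in every step, and they force a₁ = a₂ = A and a₄ = a₅ = O in every segment. Conversely, these choices pass all tests. The segment of u then ends with f_u in register 0, O_u in register 2, and all other registers empty. So every choice of the vectors t_u extends to exactly one honest assignment, and the last column of the table holds for it.

*Squares.* Put Δ = (Q−1)(Q²−1). Comparing the coefficients of y², ya and a² verifies the identity

$$\Delta y^2=(y+Q^2a)^2-Q(Q+1)(y+Qa)^2+Q^3(y+a)^2. \tag{11}$$

The three coefficients on the right sum to Δ. Apply (11) once with $(y,a)=(\hat f,A)$ and once with $(y,a)=(f,Q^2O)$, and subtract. This expresses $\Delta(f^2-\hat f^{\,2})$ as a combination of Y₀², …, Y₅² whose coefficients sum to zero. Hence there are integers Γ_i = O(Q³), depending only on Q, such that every honest assignment satisfies

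$$\Delta\big(f^2-\hat f^{\,2}\big)=\sum_{i=1}^5\Gamma_i\big(Y_i^2-Y_{i-1}^2\big). \tag{12}$$

Each difference in (12) telescopes over the steps of move i. A step that starts at value X contributes 2wtX + w²t. Adding a constant o contributes 2oX + o², which is affine in the variables. For a step in move i of segment u, choose η = 2wκ_uΓ_i. On honest assignments we then have

$$\Delta\Phi=\sum_{\text{steps}}\eta\,tX+\text{an affine function}. \tag{13}$$

*Meters.* In an honest assignment the meter has value X + wt + Q⁵t̃, and |X + wt| ≤ Q⁵/3 by (10). Give the meter the hinge with coefficient |η| and threshold Q⁵/2. This hinge equals

$$|\eta|\,\tilde t\,\big(X+wt+Q^5/2\big).$$

The product t̃t is either t or 0, and X is affine in the variables. For η < 0 we also have |η|t̃X = ηtX + |η|X. So for either sign of η, the hinge equals ηtX plus an affine function.

By (13), there is therefore an objective Θ, consisting of the meter hinges and an explicit affine function, which equals ΔΦ on all honest assignments. Its coefficients are at most (2^k m)^{O(1)} in absolute value. From them we obtain a bound Z = (2^k m)^{O(1)} with |Θ| ≤ Z on all assignments.

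The final objective is

$$\Theta+(Z+1)\sum_{\text{tests}}\Psi.$$

It is at least 1 on assignments that are not honest, and equals ΔΦ on honest ones. Proposition 5.2 completes the proof. □

### 5.4. The equivalence

**Theorem 5.4.** *The following statements are equivalent.*

1. *LATNEP with piecewise linear integer costs has a frugal algorithm.*
2. *LATNEP has a frugal algorithm on overflow instances.*
3. *There is a deterministic algorithm that decides 3-SAT, given a tree decomposition of the primal graph of width k, in time 2^{O(k)} times a polynomial in the input length, and with polynomial storage.*

*They are also equivalent if (1) and (2) are restricted to caterpillars and (3) to path decompositions.*

**Proof.** Statement (1) contains (2). Propositions 5.3 and 5.1 transform a formula into an overflow instance of polynomial encoding length with U ≤ (2^k m)^{O(1)}. They transform a path decomposition into a caterpillar. Hence (2) implies (3) in both versions.

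Assume (3). By binary search it suffices to decide whether some plan costs at most a given number t ≤ C. Associate with every subtree T[v,i] a *record* (μ, ξ, σ). Here μ ∈ {G,H} is a mode, ξ ∈ {−B, …, B} is a signed load, and σ ∈ {0, …, t} is a cost.

The record of T[v,0] must be either (H, r_v, K_v(0)) with v ≠ 0, or (G, r_v − k, K_v(k)) with r_v ≤ k ≤ B. Let u be the ith child of v and let e = {v,u}. Let (μ,ξ,σ) and (μ′,ξ′,σ′) be the records of T[v,i−1] and T[u,d_u]. The record of T[v,i] must be

$$\big(\mu'',\ \xi+\xi',\ \sigma+\sigma'+L_e(|\xi'|)\big),$$

where one of the following holds:

- μ′ = G, ξ′ = 0 and μ″ = μ (the edge is unused);
- μ′ = H and μ″ = μ (the edge points upward);
- μ = H, μ′ = G, ξ′ ≤ 0 and μ″ = G (the edge points downward).

The record of the whole tree must have mode G and signed load 0. The proof of Proposition 3.1, with L_e charged directly, shows that such records exist if and only if some plan costs at most t.

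There are n relations on triples of records, and we include in them the conditions on the initial and final records. A record has O(ω) bits, where ω = ⌈log₂(NU)⌉. Each relation can be checked in time N^{O(1)} with O(ω) bits of work space and read-only access to the instance.

We use the bounded space form of Cook's theorem ([15]; see [16, Lemmas 12 and 14]). It converts such a check, in polynomial time, into a 3-CNF formula with auxiliary variables and a path decomposition of width O(ω). Add the three records to every bag of this decomposition.

Each record is produced by at most one relation and consumed by at most one. Join the last bag of its producer to the first bag of its consumer. This gives a tree decomposition of width O(ω) for the conjunction of all relations. On a caterpillar, let the next node of the path be the first child of each path node. Then each relation consumes at most one record produced by another relation, and the decomposition is a path.

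The algorithm in (3) now runs in time 2^{O(ω)}N^{O(1)} = (NU)^{O(1)} and storage N^{O(1)}. This proves (1). □

Pilipczuk and Wrochna [16, Conjecture 1] conjecture the following: for no computable f can the longest common subsequence of k strings of total length n be found in time n^{f(k)} and space f(k)n^{O(1)}. They prove that the conjecture excludes statement (3) for path decompositions [16, Theorem 2 and Lemma 12]. This gives the following consequence.

**Corollary 5.5.** *If the conjecture of Pilipczuk and Wrochna holds, then LATNEP has no frugal algorithm, even for overflow instances on caterpillars.*

## 6. Concluding remarks

Nested capacity limits, fixed charges, backfeed and piecewise linear concentrator costs can all be handled in pseudo-polynomial time and polynomial storage. Unit costs can be handled too, as long as they generate polynomially many prices. Under the conjecture of [16], that condition cannot be dropped. For fixed charge costs, this separates the design problem from the expansion problem: the former has a frugal algorithm on every tree, while the latter conjecturally has none on caterpillars.

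The results are theoretical. The polynomial factors in Theorem 4.5 are large, and we have not implemented the algorithm. Two questions remain open. The first is whether B^{1+ε} can be replaced by B. The second is whether the factor C can be replaced by a polynomial in log C, which would make the running time as insensitive to the costs as that of [6]. We know of no pseudo-polynomial algorithm with polynomial storage that achieves this even for the knapsack problem.
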